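# The exact stiffness of locally linear embedding with random multiple weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconstruction weights of locally linear embedding (LLE) are not unique, and modified LLE imposes several of them at each point. This paper determines what is computed when these weights are chosen at random. The data are $N$ noise-free independent samples, with a positive $C^1$ density, from a bounded Lipschitz domain with a $C^3$ isometric embedding. The neighborhood size satisfies $\log N\ll k\ll N$. Each point receives a bounded number of Gaussian weight vectors, on average $s$. For every real $s>1$, it is proved that the low eigenvalues and eigenvectors of the alignment matrix converge to those of an explicit fourth-order energy. This energy is not the expected cost: its Hessian coefficient is proportional to $s-1$ instead of $s$. For exactly $s$ weight vectors of the size used in modified LLE, the two coefficients $(s,s)$ of the expected cost become $(s-1,\sqrt{s(s-1)})$. The critical case $s=1$ is also analyzed, with a two-sided limit when a small stabilizing term is added.

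**Keywords:** Manifold learning; Weight vector; Alignment matrix; Spectral convergence; Random matrix

## 1. Introduction

Many algorithms for nonlinear dimensionality reduction first extract linear relations among neighboring points, and then look for low-dimensional coordinates that nearly satisfy them. The coordinates are the lowest eigenvectors of an alignment matrix, which sums the squares of the relations. Locally linear embedding (LLE) [11] uses one relation per point. Hessian LLE [5] and local tangent space alignment (LTSA) [19] use several.

Wang and Zhang [13,18] observed that the weight vector of LLE is far from unique. With $k$ neighbors on a $d$-dimensional manifold, about $k-d$ independent choices are nearly optimal, and different choices can give different embeddings. Their algorithm NEML, also known as modified LLE, imposes many of them at once. Lin and Chen [9] later drew a few relations at random and found them sufficient in experiments.

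These works leave a quantitative question. If each point receives $s$ weight vectors picked at random from the nearly optimal ones, which energy does the algorithm minimize? Earlier analyses concern deterministic relations. They give pointwise asymptotics for LLE [14,15], limit operators for local methods [12], and the null space and spectral gap for LTSA [17]. We know of no earlier limit theorem for random weights.

The purpose of this paper is to answer the question for Gaussian weights, noise-free samples of an isometric manifold, and $\log N\ll k\ll N$. One might expect the cost to be replaced by its average, since the number of independent relations tends to infinity. This is false. The average cost is $s$ times the sum of a Hessian term and a squared Laplacian term. For every real $s>1$, we prove that the low spectrum follows an energy whose Hessian term has the factor $s-1$. The Laplacian term has a different factor, which depends nonlinearly on $s$ and on the size of the weights.

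The loss has a simple explanation. An eigenvector can add a tiny point-to-point oscillation to a smooth function, and so spend $N$ degrees of freedom on cancelling part of the $sN$ random residuals. The same count gives the bias of inverse Wishart matrices and of sketched inverses [4]. It also underlies the prediction that the stiffness of a random elastic network is proportional to its excess of constraints [6,16]. The difficulty is to justify it for a sparse matrix, near a boundary, and for eigenvalues that tend to zero.

Our proof adapts two tools from random matrix theory. One is the net and small-ball method for the least singular value [2,10]. The other is Gaussian integration by parts for a linearized resolvent [7], which leads to equations of the type found in [8]. The general spectral bounds of [1], applied to the whole matrix, would require $k\gg\log^3N$. A localization argument lets us reach $k\gg\log N$.

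The paper is organized as follows. Section 2 defines the weights and states the main theorems. Section 3 shows that the random alignment matrix is stable. Section 4 replaces it by a deterministic effective matrix. Section 5 passes to the continuum and proves the main theorems. Section 6 compares the result with NEML and with the method of Lin and Chen. The longer proofs are in the Appendix.

## 2. Random local weight vectors

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Let $f$ be a $C^3$ map from a neighborhood of $\overline\Omega$ to $\mathbb R^m$, injective on $\overline\Omega$, with $Df^TDf=I$ on $\Omega$. The data are $x_i=f(\tau_i)$, $i=1,\dots,N$. The $\tau_i$ are independent, with a density $\rho$ that is positive and $C^1$ on $\overline\Omega$. Let $J_i$ index the $k$ nearest neighbors of $x_i$, with $i\notin J_i$. We assume

$$k/\log N\to\infty,\qquad k/N\to0,$$

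and put $h=(k/(N\omega_d))^{1/d}$, where $\omega_d$ is the volume of the unit ball.

As in [13], let $G_i=[\dots,x_j-x_i,\dots]_{j\in J_i}$. Let $\mathcal T_i\subset\mathbb R^{J_i}$ be spanned by its $d$ leading right singular vectors. Every $w$ with

$$\mathbf 1^Tw=1,\qquad w\perp\mathcal T_i \tag{2.1}$$

has $|G_iw|\le\sigma_{d+1}(G_i)|w|$, and is nearly optimal in this sense. Let $w_i^*$ be the shortest solution of (2.1), and let $P_i$ be the orthogonal projection onto $(\mathcal T_i+\mathbb R\mathbf 1)^\perp$. Vectors and matrices indexed by $J_i$ are extended by zero to $\mathbb R^N$.

Fix $\zeta>0$ and a bounded random variable $S$ with values in $\{0,1,2,\dots\}$ and mean $s$. Point $i$ receives the weight vectors

$$w_i^{(\ell)}=w_i^*+\zeta k^{-1/2}P_ig_{i\ell},\qquad \ell=1,\dots,s_i .$$

The $s_i$ are copies of $S$, the $g_{i\ell}$ are standard Gaussian vectors, and all are independent of each other and of the data. Each $w_i^{(\ell)}$ solves (2.1) and lies at distance about $\zeta$ from $w_i^*$.

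To include the relations of [9], we introduce a switch $\eta\in\{0,1\}$. With $e_i$ the $i$th coordinate vector, set

$$\mu_i=e_i-w_i^*,\qquad z_{i\ell}=\eta\mu_i-\zeta k^{-1/2}P_ig_{i\ell},\qquad \Phi=\sum_{i,\ell}z_{i\ell}z_{i\ell}^T .$$

For $\eta=1$, $u^T\Phi u=\sum_{i,\ell}(u_i-w_i^{(\ell)}\cdot u)^2$ is the usual multiple-weight cost. We also write

$$K_i=P_i/k,\qquad \Psi=\sum_iK_i .$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Phi$.

The limit energies on $H^2(\Omega)$ are

$$\mathcal E_{A,B}(u)=\int_\Omega\Big(A\,Q(D^2u)+B\,\frac{(\Delta u)^2}{4(d+2)^2}\Big)\rho^{1-4/d},\qquad Q(H)=\frac{\|H\|_F^2-(\operatorname{tr}H)^2/(d+2)}{2(d+2)(d+4)}. \tag{2.2}$$

Here $Q(H)$ is the variance of $\frac12y^THy$ for $y$ uniform in the unit ball, and it is positive definite. For $A>0$ and $B\ge0$, let $\Lambda_j(A,B)$ be the eigenvalues of $\mathcal E_{A,B}$ in $L^2(\rho)$. The first $d+1$ vanish and belong to the affine functions. The others are positive.

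Write $\langle u,v\rangle_N=u\cdot v/N$, with norm $\|\cdot\|_N$. Continuous functions are identified with their values at the $\tau_i$. We say that $u^N\in\mathbb R^N$ *converges* to $u\in L^2(\rho)$ if $\|u^N-\varphi\|_N\to\|u-\varphi\|_{L^2(\rho)}$ for all $\varphi\in C(\overline\Omega)$. Inner products of convergent sequences converge.

The coefficients come from one scalar equation. Let $s\ge1$ and $\kappa\ge0$, with $\kappa+s>1$. Define $\gamma\in(0,1)$, $A_\kappa$ and $B_\kappa$ by

$$A_\kappa=(s-1)\zeta^2+\frac\kappa\gamma,\qquad 1-\gamma=\mathbb E\,\frac{\zeta^2\gamma}{A_\kappa+\eta S\gamma},\qquad B_\kappa=\frac{\zeta^2\gamma}{1-\gamma}-A_\kappa . \tag{2.3}$$

The right side of the middle equation increases with $\gamma$, starting from $0$, so the root exists and is unique. Moreover, $A_\kappa+B_\kappa$ is the harmonic mean of $A_\kappa+\eta S\gamma$. Hence $B_\kappa\ge0$, and $B_\kappa=\eta s\gamma$ when $S$ is constant.

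**Theorem 2.1.** *Let $s>1$, so that $A_0=(s-1)\zeta^2$.*

1. *For each fixed $j$, $h^{-4}\lambda_j\to\Lambda_j(A_0,B_0)$ in probability.*
2. *Every subsequence has a further subsequence along which, almost surely, the first $j$ normalized eigenvectors are precompact. All their limits are orthonormal eigenfunctions of $\mathcal E_{A_0,B_0}$ with these eigenvalues.*
3. *With probability tending to one, the span of the first $d+1$ eigenvectors makes an angle $O(h)$ with the space of affine functions of the $\tau_i$.*

For $\eta=0$ we have $B_0=0$. For $\eta=1$ and constant $S=s\ge2$, solving (2.3) gives

$$B_0=\tfrac12\Big(s(1-\zeta^2)+\sqrt{s^2(1-\zeta^2)^2+4s(s-1)\zeta^2}\Big). \tag{2.4}$$

If $s<1$, there are fewer relations than points, and the null space has dimension proportional to $N$. The remaining case is critical.

**Theorem 2.2.** *Let $s=1$.*

1. *For each fixed $\kappa>0$, statements 1 and 2 of Theorem 2.1 hold for $\Phi+\kappa\Psi$, with coefficients $(A_\kappa,B_\kappa)$.*
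2. *As $\kappa\to0$, $A_\kappa\to0$. If $S\equiv1$, then also $B_\kappa\to\max(\eta-\zeta^2,0)$.*
3. *If $d\ge2$, or if $S\equiv1$ and $\zeta^2\ge\eta$, then $h^{-4}\lambda_j\to0$ in probability for each fixed $j$.*

Below, the positive constants $c,C$ may depend on the fixed parameters, but not on $N$ or $k$. The symbol $\preceq$ is the order of quadratic forms.

## 3. Stability of the alignment matrix

We first study an ideal model. It keeps the sets $J_i$, but replaces $\mathcal T_i$ by the span of the $d$ coordinates of $(\tau_j-\tau_i)_{j\in J_i}$. From now until the end of Section 5, and in the Appendix, $w_i^*,\mu_i,P_i,K_i,z_{i\ell}$ refer to this model. Its matrices are denoted by $\Phi^\circ$ and $\Psi^\circ$. All its relations annihilate affine functions of $\tau$. The quantity

$$q_i(u)=u^TK_iu$$

is the mean square residual of the affine regression of $u$ on $J_i$.

Take a maximal $\theta h$-separated subset of $\overline\Omega$, with $\theta$ small and fixed. Call its closed Voronoi regions in $\overline\Omega$ *cells*. Two cells are adjacent if they meet. Let $\mathcal B_n(V)$ denote the cells within graph distance $n$ of a cell $V$, and also the samples in those cells.

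Because $\Omega$ is Lipschitz, each cell contains a ball of radius $ch$. Also, any two points are joined in $\Omega$ by a path of length comparable to their distance. Thus points at distance $O(h)$ lie at bounded graph distance. The set $\mathcal B_n(V)$ has at most $C(n+1)^d$ cells.

Consider the number of samples with a given value of $s_i$ in a cell, or in a grid cube of side $\varepsilon h$. For fixed $\varepsilon$, Chernoff's inequality shows that all these numbers are within $o(k)$ of their means, with probability tending to one. Convergence in probability can be checked along subsequences. We may therefore assume this for all rational $\varepsilon>0$, and regard the $(\tau_i,s_i)$ as fixed. Ambient and parameter distances between neighbors agree up to a factor $1+o(1)$. For large $N$ we obtain three properties.

- **(S1)** Each cell $V$ has $n_V\asymp k$ samples, and $\sum_{i\in V}s_i=(s+o(1))n_V$. If $L$ is affine, the mean of $L^2$ over these samples is comparable to its maximum within distance $h$ of $V$. This remains true if two samples are deleted.
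- **(S2)** There is a fixed $n_0$ such that $\mathcal B_1(V)\setminus\{i\}\subset J_i\subset\mathcal B_{n_0}(V)$ for $i\in V$.
- **(S3)** Put $r(x)=h\rho(x)^{-1/d}$ and $J_i^*=\{j:i\in J_j\}$. Uniformly for $\tau_i$ in compact subsets of $\Omega$, both $J_i$ and $J_i^*$ have $(1+o(1))k$ elements. Over either set, the empirical law of $((\tau_j-\tau_i)/r(\tau_i),s_j)$ tends to that of $(y,S)$. Here $y$ is uniform in the unit ball and independent of $S$.

By (S1) and (S2), the entries of $w_i^*$, and those of $I-P_i$ on $J_i$, are $O(1/k)$.

Put $\varepsilon_V(u)=\min_{i\in V}q_i(u)^{1/2}$.

**Lemma 3.1.** *For each fixed $n\ge1$,*

$$\min_{L\text{ affine}}\frac1k\sum_{j\in\mathcal B_n(V)}(u_j-L(\tau_j))^2\le C_n\sum_{V'\in\mathcal B_n(V)}\varepsilon_{V'}(u)^2 .$$

**Proof.** In each cell $V'$, choose an index attaining the minimum, and take the affine regression on its neighbor set. For adjacent cells $V',V''$, both neighbor sets contain all but at most two samples of $V'$. By (S1), the two regressions differ by at most $C(\varepsilon_{V'}+\varepsilon_{V''})$ within distance $h$ of $V'$. Chain these comparisons inside $\mathcal B_n(V)$. By (S2), every sample of $\mathcal B_n(V)$ belongs to one of the chosen neighbor sets. □

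Call $\xi\in\mathbb R^N$ a *local relation* if it annihilates affine functions and its support has diameter $O(h)$. Combine Lemma 3.1 with $k\varepsilon_V^2\le C\sum_{i\in V}q_i$. This gives

$$u^T\Psi^\circ u\asymp k\sum_V\varepsilon_V(u)^2,\qquad K_i\preceq\frac Ck\Psi^\circ,\qquad \sum_i\mu_i\mu_i^T\preceq C\Psi^\circ, \tag{3.1}$$

and, for every local relation $\xi$,

$$(\xi\cdot u)^2\le C|\xi|^2\,u^T\Psi^\circ u . \tag{3.2}$$

**Theorem 3.2.** *If $s>1$, then $\Phi^\circ\succeq c\Psi^\circ$ with probability tending to one.*

The proof is given in the Appendix. It uses no symmetry of the neighborhoods, and so holds up to the boundary.

## 4. The effective alignment matrix

We next replace the random matrix by a deterministic one. For the moment we add a term $\kappa\Psi^\circ$, which Theorem 3.2 will allow us to remove.

**Theorem 4.1.** *Fix $\kappa>0$ and $s\ge1$. There is a matrix*

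$$M=\sum_i\big(\alpha_iK_i+\beta_i\mu_i\mu_i^T\big),\qquad \kappa\le\alpha_i\le C,\quad 0\le\beta_i\le C, \tag{4.1}$$

*not depending on the Gaussian vectors, such that for all deterministic unit vectors $u,v$,*

$$\mathbb E\Big|u^T\Big[\big(I+h^{-4}(\Phi^\circ+\kappa\Psi^\circ)\big)^{-1}-(I+h^{-4}M)^{-1}\Big]v\Big|^2\le \frac Ck . \tag{4.2}$$

*Uniformly for $\tau_i$ in compact subsets of $\Omega$,*

$$\alpha_i=\alpha(s_i)+o(1),\qquad\beta_i=\eta\gamma s_i+o(1).$$

*Here $\gamma$ is given by (2.3), and $\alpha$ is a function with $\mathbb E\,\alpha(S)=A_\kappa$.*

**Proof.** See the Appendix.

## 5. Analysis for isometric manifolds

Let $L_V$ be the affine regression of $u$ on the samples of $V$. Take a smooth partition of unity $\{\psi_V\}$ on $\overline\Omega$, with $\psi_V$ supported within $O(h)$ of $V$ and $|D^j\psi_V|\le C_jh^{-j}$. Define the interpolant

$$\mathcal Iu=\sum_V\psi_VL_V .$$

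Let $R_V^2$ be the left side of Lemma 3.1 for a large fixed $n$. Then $k\sum_VR_V^2\le Cu^T\Psi^\circ u$. Within distance $O(h)$ of $V$, the mean square of $u-L_V$ is $O(R_V^2)$, and

$$|D^j(\mathcal Iu-L_V)|\le Ch^{-j}R_V,\qquad j=0,1,2. \tag{5.1}$$

Sum over the cells, using (S1) and $h^d\asymp k/N$. We obtain

$$\|u-\mathcal Iu\|_N^2+h^4\|D^2\mathcal Iu\|_{L^2}^2\le C\langle u,\Psi^\circ u\rangle_N, \tag{5.2}$$

$$\|\mathcal Iu\|_{L^2}\le C\|u\|_N,\qquad \|u\|_N\le C\|\mathcal Iu\|_{L^2}+C\langle u,\Psi^\circ u\rangle_N^{1/2}. \tag{5.3}$$

Say that a sequence has *bounded energy* if $\|u^N\|_N^2+h^{-4}\langle u^N,\Psi^\circ u^N\rangle_N$ is bounded.

**Lemma 5.1.** *A sequence of bounded energy has a subsequence that converges to some $u\in H^2(\Omega)$, with $\mathcal Iu^N\rightharpoonup u$ in $H^2$.*

**Proof.** By (5.2) and (5.3), $\mathcal Iu^N$ is bounded in $H^2$. A subsequence converges to some $u$ weakly in $H^2$ and strongly in $L^2$. For smooth $\varphi$ we have $\mathcal I\varphi-\varphi=O(h^2)$ and $\langle\varphi,\Psi^\circ\varphi\rangle_N=O(h^4)$. Applying (5.3) to $u^N-\varphi$ gives

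$$\limsup\|u^N-\varphi\|_N\le C\|u-\varphi\|_{L^2}.$$

The density of smooth functions and the triangle inequality give $u^N\to u$. □

Let $T_{A,B}$ be the compact operator on $L^2(\rho)$ that is inverse to the form $\|u\|_{L^2(\rho)}^2+\mathcal E_{A,B}(u)$.

**Theorem 5.2.** *Let $M$ have the form (4.1), with $c\le\alpha_i\le C$ and $0\le\beta_i\le C$. Suppose that $\alpha_i=\alpha(s_i)+o(1)$ and $\beta_i=\beta(s_i)+o(1)$, uniformly on compact subsets of $\Omega$. Put*

$$A=\mathbb E\,\alpha(S),\qquad B=\Big(\mathbb E\frac1{A+\beta(S)}\Big)^{-1}-A .$$

*Then $(I+h^{-4}M)^{-1}\varphi\to T_{A,B}\varphi$ for every $\varphi\in C(\overline\Omega)$.*

It remains to compare the ideal relations with those computed from the data. Let $\delta z_{i\ell},\delta\mu_i,\delta P_i$ be the differences, using the same Gaussian vectors in both models.

**Lemma 5.3.** *With probability tending to one, for all $u$,*

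$$\sum_{i,\ell}(\delta z_{i\ell}\cdot u)^2+\sum_i\Big((\delta\mu_i\cdot u)^2+\frac1k|\delta P_iu|^2\Big)\le Ch^2\big(u^T\Psi^\circ u+h^4|u|^2\big).$$

Theorem 5.2 and Lemma 5.3 are proved in the Appendix.

**Proof of Theorems 2.1 and 2.2.** Put

$$T_N^\kappa=\big(I+h^{-4}(\Phi^\circ+\kappa\Psi^\circ)\big)^{-1}.$$

For $\kappa>0$, Theorems 4.1 and 5.2 give, for continuous $\varphi,\varphi'$,

$$\langle\varphi',T_N^\kappa\varphi\rangle_N\to\langle\varphi',T_{A_\kappa,B_\kappa}\varphi\rangle_{L^2(\rho)}\quad\text{in probability}. \tag{5.4}$$

If $s>1$, Theorem 3.2 gives $T_N^\kappa\preceq T_N^0\preceq(1+\kappa/c)T_N^\kappa$, with $c$ independent of $\kappa$. Also $(A_\kappa,B_\kappa)\to(A_0,B_0)$ as $\kappa\to0$. Hence (5.4) holds for $\kappa=0$ too.

In either case $\Phi^\circ+\kappa\Psi^\circ\succeq c\Psi^\circ$. By Lemma 5.3 and the triangle inequality, the forms

$$h^4I+\Phi+\kappa\Psi\qquad\text{and}\qquad h^4I+\Phi^\circ+\kappa\Psi^\circ$$

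agree up to a factor $1+O(h)$. So (5.4) also holds for the computed resolvent $T_N=(I+h^{-4}(\Phi+\kappa\Psi))^{-1}$.

Pass to a subsequence on which these statements hold almost surely, and write $T=T_{A_\kappa,B_\kappa}$. Let $\lambda_j^\kappa$ be the eigenvalues of $\Phi+\kappa\Psi$. Apply the min-max principle for $T_N$ to continuous approximations of the first $j$ eigenfunctions of $T$. This gives

$$\limsup h^{-4}\lambda_j^\kappa\le\Lambda_j(A_\kappa,B_\kappa).$$

The first $j$ eigenvectors therefore have bounded energy. By Lemma 5.1 they are precompact, with orthonormal limits. For continuous $\varphi$, the vectors $T_N\varphi$ also have bounded energy, so (5.4) implies $T_N\varphi\to T\varphi$. For an eigenvector $u^N$ with eigenvalue $\lambda$, pass to the limit in

$$\langle T_N\varphi,u^N\rangle_N=(1+h^{-4}\lambda)^{-1}\langle\varphi,u^N\rangle_N .$$

The limits are thus eigenfunctions, which gives the reverse inequality for the eigenvalues. This proves statements 1 and 2 of Theorem 2.1, and statement 1 of Theorem 2.2.

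If $u$ is affine in $\tau$, Lemma 5.3 gives $u^T\Phi u\le Ch^6|u|^2$. For $s>1$ we have $\lambda_{d+2}\ge ch^4$. The component of $u$ orthogonal to the first $d+1$ eigenvectors therefore has norm at most $Ch|u|$. This completes Theorem 2.1.

Now let $s=1$. By (2.3), $A_\kappa=\kappa/\gamma$ and $A_\kappa(1-\gamma)\le\zeta^2\gamma$. Thus $A_\kappa^2\le2\zeta^2\kappa$ if $\gamma\le1/2$, and $A_\kappa\le2\kappa$ otherwise. So $A_\kappa\to0$. If $S\equiv1$, then

$$B_\kappa=\eta\gamma,\qquad(1-\gamma)(\kappa/\gamma^2+\eta)=\zeta^2 .$$

For $\eta=1$ this forces $\gamma>1-\zeta^2$, and any positive limit of $\gamma$ equals $1-\zeta^2$. Statement 2 follows.

Finally, $\Phi\preceq\Phi+\kappa\Psi$, so statement 3 follows if $\Lambda_j(A_\kappa,B_\kappa)\to0$. For $d\ge2$, test with $j$ independent harmonic polynomials. In the other case both coefficients tend to zero. □

## 6. Comparison with NEML and tangential LLE

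### 6.1. Weights of the size used in NEML

Given the data, the expectation of $\Phi$ is $s(\zeta^2\Psi+\eta\sum_i\mu_i\mu_i^T)$. The preceding proof applies to this matrix, using Theorem 5.2 with constant coefficients. Its limit is $\mathcal E_{s\zeta^2,s\eta}$.

The orthogonal weight vectors constructed in [13, Eq. (3.13)] solve (2.1). Away from the boundary they have length $1+o(1)$, whereas $|w_i^*|=O(k^{-1/2})$. Their size therefore corresponds to $\zeta=1$. For $\eta=\zeta=1$ and constant $S=s\ge2$, formula (2.4) gives the following comparison.

| | Hessian coefficient $A$ | Laplacian coefficient $B$ |
|---|---|---|
| Expected cost | $s$ | $s$ |
| Actual low spectrum | $s-1$ | $\sqrt{s(s-1)}$ |

The two limit energies are not proportional, so rescaling the cost does not remove the effect of randomness.

Theorem 2.2 gives the value $\zeta=1$ a further meaning. For a single weight vector with a vanishing stabilizer, the Laplacian coefficient is $1-\zeta^2$ when $\zeta<1$, and zero when $\zeta\ge1$. We have not proved the corresponding lower bound without the stabilizer.

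### 6.2. Tangential LLE

The method of [9] computes $\mathcal T_i$ after centering the neighbors at their mean. It then uses an orthonormal basis of the span of $s$ random vectors projected by $P_i$.

**Corollary 6.1.** *Run this method on the data of Section 2, with the correct dimension $d$ and a fixed number $s\ge2$ of standard Gaussian vectors. Then the conclusions of Theorem 2.1 hold with $(A_0,B_0)=(s-1,0)$.*

**Proof.** Centering does not affect the proof of Lemma 5.3. Since $k\gg\log N$, the Gram matrices of the vectors $k^{-1/2}P_ig_{i\ell}$ are $I+o(1)$ uniformly in $i$, with probability tending to one. Orthonormalization therefore changes the form $\Phi$, with $\eta=0$ and $\zeta=1$, by a factor $1+o(1)$. □

With this centering, $k\Psi$ is the LTSA alignment matrix of the sets $J_i$, and $\Psi$ has the limit $\mathcal E_{1,0}$. Tangential LLE thus has the same limiting eigenfunctions as LTSA, and its eigenvalues are asymptotically $s-1$ times those of $\Psi$.

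## Appendix

**Proof of Theorem 3.2.** Let $Z_V$ be the matrix with rows $z_{i\ell}$, $i\in V$. It has $O(k)$ rows and $O(k)$ nonzero columns. Its mean has bounded norm. Its centered rows are independent Gaussians with covariance at most $(\zeta^2/k)I$. A $1/2$-net of the unit sphere and the chi-square tail bound show that

$$\max_V\|Z_V\|\le C \tag{A.1}$$

with probability at least $1-Ne^{-k}$.

*Step 1: localization.* Call $V_0$ a *peak* of $u$ if

$$\varepsilon_V(u)\le2^{\operatorname{dist}(V,V_0)}\varepsilon_{V_0}(u)\quad\text{for all }V,$$

where dist is the graph distance. Given $V$, a maximizer $V_0$ of $2^{-\operatorname{dist}(V,V_0)}\varepsilon_{V_0}$ is a peak, by the triangle inequality. It satisfies $\varepsilon_V\le2^{-\operatorname{dist}(V,V_0)}\varepsilon_{V_0}$. Since graph balls grow polynomially,

$$\sum_V\varepsilon_V^2\le C\sum_{\text{peaks}}\varepsilon_{V_0}^2 .$$

By (3.1), it suffices to find fixed $n,c$ such that, with probability tending to one,

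$$\sum_{V\in\mathcal B_n(V_0)}|Z_Vu|^2\ge ck\,\varepsilon_{V_0}(u)^2 \tag{A.2}$$

for all $u$ and all peaks $V_0$ of $u$. We may normalize $\varepsilon_{V_0}=1$.

*Step 2: counting relations and unknowns.* Choose a multiple $n$ of $n_0$ so large that $((s+1)/2)^{n/n_0}$ exceeds $C(n+1)^d$, for a sufficiently large $C$. Let $n_1$ bound the number of cells in $\mathcal B_n(V_0)$. Take thresholds $1=t_0>t_1>\dots>t_{n_1+1}>0$, to be fixed in Step 3. The constants $c,C$ below do not depend on these thresholds.

For some $p\le n_1$, no cell of $\mathcal B_n(V_0)$ has $\varepsilon_V\in[t_{p+1},t_p)$. Call a cell *active* if $\varepsilon_V\ge t_p$. Let $\nu(b)$ count the samples in the active cells of $\mathcal B_b(V_0)$. Then $\nu(0)\ge ck$ and $\nu(n)\le Ck(n+1)^d$. By the choice of $n$, some $b\le n-n_0$ satisfies

$$\nu(b+n_0)\le\tfrac{s+1}2\,\nu(b).$$

Select the relations belonging to the active cells of $\mathcal B_b(V_0)$. By (S1), their number is $R=(s+o(1))\nu(b)$. They involve only the coordinates in $\mathcal B_{b+n_0}(V_0)$. Restrict $u$ to these coordinates and subtract an affine function. By Lemma 3.1 and the peak property, we may assume $|u|\le C\sqrt k$.

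On an inactive cell, delete the index attaining $\varepsilon_V$. On the rest of that cell, $u$ is within $\sqrt k\,t_{p+1}$ of an affine function in Euclidean norm. Hence $u$ is within $C\sqrt k\,t_{p+1}$ of a subspace $E$ with

$$\dim E\le\nu(b+n_0)+(d+2)n_1 .$$

Consequently $R-\dim E\ge ck$. For fixed $V_0$, there are at most $k^C$ choices of $p$, the selected relations and $E$.

*Step 3: a net argument.* The ball of radius $C\sqrt k$ in $E$ has a $\sqrt k\,t_{p+1}$-net of size at most $(C/t_{p+1})^{\dim E}$. Some point $v$ of this net is within $C\sqrt k\,t_{p+1}$ of $u$. Since $\|K_i\|\le1/k$, every selected $i$ has $q_i(v)^{1/2}\ge t_p/2$, provided $t_{p+1}/t_p$ is small.

Suppose that the selected residuals of $u$ have Euclidean norm at most $\sqrt k\,t_{p+1}$. By (A.1), those of $v$ have norm at most $C\sqrt k\,t_{p+1}$. For a fixed such $v$, they are $R\ge ck$ independent Gaussians with standard deviations at least $\zeta t_p/2$. Bounding their joint density by its maximum shows that this event has probability at most $(Ct_{p+1}/t_p)^R$.

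Since $R,\dim E\le Ck$, the union bound over the net is at most

$$(C/t_{p+1})^{\dim E}(Ct_{p+1}/t_p)^R\le(C/t_p)^{Ck}\,t_{p+1}^{ck}.$$

Choose each $t_{p+1}$ small enough in terms of $t_p$ to make this at most $e^{-k}$. The total failure probability is at most $Nk^Ce^{-k}$, which tends to zero. Thus (A.2) holds with $c=t_{n_1+1}^2$. □

**Proof of Theorem 4.1.** *Step 1: the resolvent equation.* Put $M_0=h^4I+\kappa\Psi^\circ$. Let $Y$ have rows $z_p^TM_0^{-1/2}$, where $p=(i,\ell)$. Write $Y=Y_0+X$ with $Y_0=\mathbb EY$. The rows of $X$ are independent, with covariances

$$\Gamma_p=\zeta^2M_0^{-1/2}K_iM_0^{-1/2}.$$

By (3.1) and $\operatorname{rank}K_i\le k$,

$$\|\Gamma_p\|\le C/k,\qquad\operatorname{tr}\Gamma_p\le C,\qquad\Big\|\sum_p\Gamma_p\Big\|\le C .$$

Consider

$$\mathcal R=\begin{pmatrix}I&-Y^T\\Y&I\end{pmatrix}^{-1},\qquad\|\mathcal R\|\le1,$$

whose diagonal blocks are $\mathcal R_{11}=(I+Y^TY)^{-1}$ and $\mathcal R_{22}=(I+YY^T)^{-1}$. For unit vectors $u,v$, the gradient of $u^T\mathcal Rv$ with respect to $X$ has Frobenius norm at most $2$. The Gaussian Poincaré inequality gives

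$$\operatorname{Var}(u^T\mathcal Rv)\le C/k . \tag{A.3}$$

In particular, $\theta_p=(\mathcal R_{22})_{pp}\in(0,1]$ and $t_p=\operatorname{tr}(\Gamma_p\mathcal R_{11})\in[0,C]$ have variance at most $C/k$.

Gaussian integration by parts in $I=\mathcal R^{-1}\mathcal R$ gives

$$I=\begin{pmatrix}I&-Y_0^T\\Y_0&I\end{pmatrix}\mathbb E\mathcal R+\mathbb E[\mathcal S(\mathcal R)\mathcal R].$$

Here

$$\mathcal S(\mathcal R)=\mathbb E'[W\mathcal RW^T],\qquad W=\begin{pmatrix}0&-X'^T\\X'&0\end{pmatrix},$$

and $\mathbb E'$ averages over an independent copy $X'$ of $X$. The diagonal blocks of $\mathcal S(\mathcal R)$ are $\sum_p\theta_p\Gamma_p$ and $\operatorname{diag}(t_p)$.

The lower off-diagonal block has $p$th row $-(\mathcal R_{12}e_p)^T\Gamma_p$. Its norm is $O(k^{-1/2})$, because $\sum_p|\Gamma_pv|^2\le C|v|^2/k$. The same bound holds for the upper block.

Let bars denote expectations. By Cauchy–Schwarz, for a unit vector $v$,

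$$\mathbb E\Big|\sum_p(\theta_p-\bar\theta_p)\Gamma_pv\Big|^2\le C\sum_p\operatorname{Var}(\theta_p)\,v^T\Gamma_pv\le C/k .$$

Likewise $\mathbb E|\operatorname{diag}(t_p-\bar t_p)v|^2\le C/k$. We may therefore replace $\mathcal S(\mathcal R)$ by the expectation of its diagonal blocks, with an error $O(k^{-1/2})$ in operator norm. It follows that

$$\mathbb E\mathcal R=\begin{pmatrix}I+\sum_p\bar\theta_p\Gamma_p&-Y_0^T\\Y_0&\operatorname{diag}(1+\bar t_p)\end{pmatrix}^{-1}+O(k^{-1/2}), \tag{A.4}$$

since the displayed inverse has norm at most one.

Define, for every $i$,

$$b_i=1+\zeta^2\,\mathbb E\operatorname{tr}\big(K_i(M_0+\Phi^\circ)^{-1}\big),\qquad\alpha_i=\kappa+\zeta^2\sum_\ell\bar\theta_{i\ell},\qquad\beta_i=\eta s_i/b_i .$$

Then $1\le b_i\le C$, and $b_i=1+\bar t_{i\ell}$. Let $M$ be given by (4.1), and put $\mathcal G=(h^4I+M)^{-1}$. The upper left block of the inverse in (A.4) is $M_0^{1/2}\mathcal GM_0^{1/2}$. Since $\|h^2M_0^{-1/2}\|\le1$, (A.3) and (A.4) prove (4.2). The two diagonal blocks also give, uniformly in $i$,

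$$b_i=1+\zeta^2\operatorname{tr}(K_i\mathcal G)+o(1),\qquad \alpha_i=\kappa+\zeta^2s_i\Big(\frac1{b_i}-\frac{\eta\,\mu_i^T\mathcal G\mu_i}{b_i^2}\Big)+o(1). \tag{A.5}$$

*Step 2: reduction to scalar equations.* Put

$$a_j=\frac1k\sum_{i\in J_j^*}\alpha_i\in[c,C],\qquad D_j=a_j+\beta_j .$$

The matrix $M-\operatorname{diag}(D_j)$ has entries $O(1/k)$, and they vanish between points farther apart than $Ch$.

Let $\xi$ be a local relation equal to $e_j$ plus a vector with entries $O(1/k)$. Then $M\xi=D_j\xi+\xi'$, where $\xi'$ is a local relation with entries $O(1/k)$. Thus $|\xi'|=O(k^{-1/2})$. By (3.2), every local relation $v$ satisfies $v^T\mathcal Gv\le C|v|^2$. Therefore

$$1+O(1/k)=|\xi|^2=(D_j+h^4)\,\xi^T\mathcal G\xi+\xi^T\mathcal G\xi'$$

implies $\xi^T\mathcal G\xi=1/D_j+o(1)$. This applies to $\mu_j$, and to $P_ie_j$ for $j\in J_i$. Note that $\operatorname{tr}(K_i\mathcal G)$ is the average of $(P_ie_j)^T\mathcal G(P_ie_j)$ over $j\in J_i$.

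Define

$$F_\sigma(a,b)=\frac{\sigma-1}b+\frac a{ab+\eta\sigma},\qquad H_\sigma(a,b)=\frac1{a+\eta\sigma/b}.$$

Then (A.5) gives $\alpha_i=\kappa+\zeta^2F_{s_i}(a_i,b_i)+o(1)$. By (S3), on compact subsets of $\Omega$,

$$a_j=\kappa+\frac{\zeta^2}k\sum_{i\in J_j^*}F_{s_i}(a_i,b_i)+o(1),\qquad b_i=1+\frac{\zeta^2}k\sum_{j\in J_i}H_{s_j}(a_j,b_j)+o(1). \tag{A.6}$$

*Step 3: solving the scalar equations.* Write $A=A_\kappa$. Direct substitution of (2.3) shows that

$$A=\kappa+\zeta^2\,\mathbb EF_S(A,1/\gamma),\qquad 1/\gamma=1+\zeta^2\,\mathbb EH_S(A,1/\gamma).$$

We have $F_0=0$. Every $F_\sigma$ is nondecreasing in $a$ and nonincreasing in $b$, and $H_\sigma$ has the opposite monotonicity. Also,

$$F_\sigma(ta,b/t)=tF_\sigma(a,b),\qquad H_\sigma(ta,b/t)=H_\sigma(a,b)/t .$$

Suppose that $a_i/A$ and $\gamma b_i$ lie in $[1/t,t]$ at all samples within distance $Ch$ of a given interior sample. Each $F$ and $H$ in (A.6) is then within a factor $t$ of its value at $(A,1/\gamma)$. By (S3), both ratios at the given sample lie, up to $o(1)$, in

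$$\big[\,c_0+(1-c_0)/t,\ \ c_0+(1-c_0)t\,\big],\qquad c_0=\min(\kappa/A,\gamma)>0 .$$

By convexity, the reciprocal of the left endpoint is at most the right endpoint. So $t-1$ is multiplied by at most $1-c_0$, up to $o(1)$, when the region is shrunk by $Ch$.

Initially $t\le C$. Iterate any fixed number of times, let $N\to\infty$, and then let the number of iterations grow. We obtain $a_i\to A$ and $b_i\to1/\gamma$, uniformly on compact subsets. The theorem follows with $\alpha(\sigma)=\kappa+\zeta^2F_\sigma(A,1/\gamma)$. □

**Proof of Theorem 5.2.** Fix $\varphi_0\in C(\overline\Omega)$, and put $u^N=(I+h^{-4}M)^{-1}\varphi_0$. This sequence has bounded energy. Pass to a subsequence with limit $u$ as in Lemma 5.1. For each $\varphi\in C^\infty(\overline\Omega)$, we construct $\varphi^N\to\varphi$ such that

$$h^{-4}\langle u^N,M\varphi^N\rangle_N\to\mathcal E_{A,B}(u,\varphi). \tag{A.7}$$

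Smooth functions are dense in $H^2(\Omega)$, so this identifies $u=T_{A,B}\varphi_0$.

Put $\chi(\sigma)=(A+B)/(A+\beta(\sigma))-1$. Then

$$\mathbb E\chi(S)=0,\qquad A\chi(\sigma)+\beta(\sigma)(1+\chi(\sigma))=B,\qquad\mathbb E[\beta(S)(1+\chi(S))]=B. \tag{A.8}$$

Define

$$m_x=-\frac{r(x)^2\Delta\varphi(x)}{2(d+2)},\qquad p_x(y)=\tfrac12r(x)^2y^TD^2\varphi(x)y+m_x,\qquad\varphi_j^N=\varphi(\tau_j)+\chi(s_j)m_{\tau_j}.$$

The polynomial $p_x$ is even and has mean zero on the unit ball. We have $M\varphi^N=\sum_i\xi_i$, with the local relations

$$\xi_i=\alpha_iK_i\varphi^N+\beta_i(\mu_i\cdot\varphi^N)\mu_i .$$

For every $i$, $q_i(\varphi^N)+(\mu_i\cdot\varphi^N)^2=O(h^4)$. Multiply each $\xi_i$ by $\psi(\tau_i)$, where $\psi\in C_c^\infty(\Omega)$. By Cauchy–Schwarz and (3.1), this changes the left side of (A.7) by at most $C\|1-\psi\|_{L^2}+o(1)$. It therefore suffices to prove (A.7) with $\psi$ inserted on both sides.

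For $x=\tau_i$ in the support of $\psi$ and $j\in J_i$, Taylor's formula and (S3) give

$$k(K_i\varphi^N)_j=p_x\Big(\frac{\tau_j-x}{r(x)}\Big)+\chi(s_j)m_x+o(h^2),$$

$$\mu_i\cdot\varphi^N=(1+\chi(s_i))m_x+o(h^2),\qquad k(w_i^*)_j=1+o(1).$$

Split $u^N$ into $v=\mathcal Iu^N$ and the remainder $u^N-v$.

*The remainder.* Apply (S3) to $J_j^*$. The $j$th entry of $\sum_i\psi(\tau_i)\xi_i$ equals

$$\psi(\tau_j)m_{\tau_j}\Big(A\chi(s_j)+\beta(s_j)(1+\chi(s_j))-\mathbb E[\beta(S)(1+\chi(S))]\Big)+o(h^2).$$

By (A.8), this is $o(h^2)$, uniformly in $j$. By (5.2), $\|u^N-v\|_N=O(h^2)$. The remainder therefore contributes $o(1)$ to (A.7).

*The interpolant.* Let $i\in V$, $x=\tau_i$ and $r=r(x)$. We may replace $v$ by $v-L_V$ in $\xi_i\cdot v$. By (5.1) and (S3),

$$\xi_i\cdot v=\alpha(s_i)\,\mathbb E_y[p_x(y)v(x+ry)]+\beta(s_i)(1+\chi(s_i))\,m_x\big(v(x)-\mathbb E_yv(x+ry)\big)+o(h^2R_V).$$

The two displayed functionals of $v$ annihilate affine functions. By (5.1), on $V$ they are $O(h^2R_V)$ and have Lipschitz constants $O(hR_V)$ in $x$. The sample counts in small cubes therefore allow us to replace $N^{-1}\sum_i$ by integration against $\rho$, and the two coefficients by their means $A$ and $B$. The total error is

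$$o(h^2)\,\frac kN\sum_VR_V=o(h^4).$$

Finally, insert

$$v(x+ry)-v(x)-ry\cdot\nabla v(x)=r^2\int_0^1(1-t)\,y^TD^2v(x+try)\,y\,dt .$$

The maps $x\mapsto x+t\,r(x)y$ tend to the identity in $C^1$, and $D^2v\rightharpoonup D^2u$ in $L^2$. In the limit we may thus replace $D^2v(x+try)$ by $D^2u(x)$. The two functionals become

$$r^4Q(D^2u,D^2\varphi)\qquad\text{and}\qquad \frac{r^4\,\Delta u\,\Delta\varphi}{4(d+2)^2}.$$

Since $r^4=h^4\rho^{-4/d}$, this proves (A.7). □

**Proof of Lemma 5.3.** For an isometric map, the second derivatives are orthogonal to the tangent space. Taylor's formula therefore gives, for $j,l\in J_i$,

$$(x_j-x_i)\cdot(x_l-x_i)=(\tau_j-\tau_i)\cdot(\tau_l-\tau_i)+O(h^4).$$

Thus $G_i^TG_i$ is within $O(kh^4)$ of a matrix of rank $d$ whose range is the ideal $\mathcal T_i$. By (S1), the nonzero eigenvalues of that matrix are at least $ckh^2$. The Davis–Kahan theorem [3] bounds the angle between the leading eigenspaces by a constant times the ratio of the perturbation to this gap. The angle is therefore $O(h^2)$.

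By (S1), $\mathbf 1$ makes an angle at least $c$ with the ideal $\mathcal T_i$. Hence

$$\|\delta P_i\|\le Ch^2,\qquad\operatorname{rank}\delta P_i\le2d+2,\qquad|\delta\mu_i|\le Ch^2k^{-1/2}.$$

Both $\delta P_i$ and $\delta\mu_i$ annihilate constants. Put

$$\omega_V^2=\min_{t\in\mathbb R}\frac1k\sum_{j\in\mathcal B_{n_0}(V)}(u_j-t)^2 .$$

The left side of the lemma is then at most

$$C\sum_V\omega_V^2\Big(kh^4+\sum_{i\in V}\sum_\ell|\delta P_ig_{i\ell}|^2\Big).$$

The inner double sum is at most $Ch^4$ times a chi-square variable with $O(k)$ degrees of freedom. It is therefore at most $Ckh^4$ for all $V$, with probability tending to one.

Also $\omega_V^2\le C(R_V^2+h^2|\nabla L_V|^2)$. On a Lipschitz domain, $\|\nabla v\|_{L^2}\le C(\|v\|_{L^2}+\|D^2v\|_{L^2})$. Together with (5.1)–(5.3), this gives

$$\frac kN\sum_V\omega_V^2\le C\big(\langle u,\Psi^\circ u\rangle_N+h^2\|\nabla\mathcal Iu\|_{L^2}^2\big)\le C\big(h^{-2}\langle u,\Psi^\circ u\rangle_N+h^2\|u\|_N^2\big).$$

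Multiplying by $Nh^4$ completes the proof. □

## References

[1] A. Bandeira, M. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Inventiones Mathematicae 234 (2023) 419–487.

[2] N. Cook, Lower bounds for the smallest singular value of structured random matrices, Annals of Probability 46 (2018) 3442–3500.

[3] C. Davis, W. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM Journal on Numerical Analysis 7 (1970) 1–46.

[4] M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney, Sparse sketches with small inversion bias, in: Conference on Learning Theory, 2021.

[5] D. Donoho, C. Grimes, Hessian eigenmaps: locally linear embedding techniques for high-dimensional data, Proceedings of the National Academy of Sciences 100 (2003) 5591–5596.

[6] S. Feng, M. Thorpe, E. Garboczi, Effective-medium theory of percolation on central-force elastic networks, Physical Review B 31 (1985) 276–280.

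[7] U. Haagerup, S. Thorbjørnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, Annals of Mathematics 162 (2005) 711–775.

[8] W. Hachem, P. Loubaton, J. Najim, Deterministic equivalents for certain functionals of large random matrices, Annals of Applied Probability 17 (2007) 875–930.

[9] L. Lin, C.-W. Chen, A new locally linear embedding scheme in light of Hessian eigenmap, arXiv:2112.09086, 2021.

[10] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Advances in Mathematics 195 (2005) 491–523.

[11] S. Roweis, L. Saul, Nonlinear dimensionality reduction by locally linear embedding, Science 290 (2000) 2323–2326.

[12] D. Ting, M. Jordan, On nonlinear dimensionality reduction, linear smoothing and autoencoding, arXiv:1803.02432, 2018.

[13] J. Wang, Z. Zhang, Nonlinear embedding preserving multiple local-linearities, Pattern Recognition 43 (2010) 1257–1268.

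[14] H.-T. Wu, N. Wu, Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding, Annals of Statistics 46 (2018) 3805–3837.

[15] H.-T. Wu, N. Wu, When locally linear embedding hits boundary, arXiv:1811.04423, 2018.

[16] M. Wyart, On the rigidity of amorphous solids, arXiv:cond-mat/0512155, 2005.

[17] H. Zha, Z. Zhang, Spectral properties of the alignment matrices in manifold learning, SIAM Review 51 (3) (2009).

[18] Z. Zhang, J. Wang, MLLE: modified locally linear embedding using multiple weights, in: Advances in Neural Information Processing Systems, vol. 19, 2007.

[19] Z. Zhang, H. Zha, Principal manifolds and nonlinear dimensionality reduction via tangent space alignment, SIAM Journal on Scientific Computing 26 (2004) 313–338.
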